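# Synergy-Free Signals and Public Discussion: An Unbounded Gap in Secret Key Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The transcript of a two-party conversation has a product form, known as the *rectangle property*. The standard upper bounds on the secret key capacity use nothing else about the conversation. They therefore hold for every public signal of product form, called a *separable* signal. We ask whether the rectangle property determines the capacity, and show that it does not, even up to a constant factor. For every $k$, there is a finite source for which one separable signal yields $k$ perfect secret bits per sample, while public discussion yields at most $3$, at any blocklength and with any number of rounds.

Our starting point is the partial information decomposition (PID) that Hamman and Dutta used to compare global and local fairness. We show that a separable signal has no synergy, and that the mutual information it consumes is exactly its redundancy. This leads to an achievable separable key rate given by the PID convex program. As a consequence, separable signals attain $I(X;Y)$ for every binary source whose eavesdropper observes $X\oplus Y$. The conjecture of Abin and Gohari on these sources thus cannot be proved from the rectangle property.

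## 1 Introduction

In *secret key agreement*, Alice, Bob and Eve observe i.i.d. samples of $X$, $Y$ and $Z$. Alice and Bob talk in public and try to agree on a key that Eve does not know (Maurer, 1993; Ahlswede & Csiszár, 1993). No general formula is known for the best rate $S(X;Y\|Z)$, mainly because the number of rounds is unlimited.

Converse proofs avoid this difficulty by noting that any transcript $F$ satisfies
$$P(f\mid x^n,y^n)=\alpha_f(x^n)\beta_f(y^n). \tag{1}$$
The order of the messages is then forgotten. Some signals of the form (1) cannot be produced by a conversation on a single sample (Kushilevitz, 1992). Key rates, however, allow block coding, small errors, and the use of some samples to help process others. *Does anything separate conversations from signals of the form (1) in this asymptotic regime?*

This is the key-rate version of a familiar question in quantum information: how local operations with classical communication (LOCC) compare with separable operations (Bennett et al., 1999). To our knowledge, no gap in key rates was known.

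Hamman & Dutta (2024) compare a *global* mutual information with a *local*, conditional one. They attribute the difference to two non-negative terms, one redundant and one masked. We apply this view to $I(X;Y)$ and $I(X;Y\mid F)$, with the public signal in the role of their client label. The results are as follows.

- **Decomposition of the cost of discussion.** A separable signal has no masked term, and it consumes exactly its redundancy (Proposition 1).
- **An unbounded gap.** We construct sources with separable key rate $k$ and secret key capacity at most $3$ (Theorem 1). The secret is held as purely masked information, which a separable signal leaves hidden and a useful conversation exposes.
- **A convex program for achievable rates.** Subtracting a redundancy from $I(X;Y)$ gives an achievable separable rate (Theorem 2). This determines the separable capacity of every binary XOR source (Corollary 1).

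**Related Works.** The main upper bounds on $S$ are the intrinsic information (Maurer & Wolf, 1999), its reduced form (Renner & Wolf, 2003), and the stronger bound $\Psi$ of Gohari & Anantharam (2010). All of them equal $k$ on our sources. Pauwels et al. (2026) recently found sources with zero key rate and positive intrinsic information by comparing two eavesdroppers. Our converse instead uses the order of the messages. Abin & Gohari (2025) show that $\Psi=I(X;Y)$ for binary XOR sources and conjecture that $S$ can be smaller. Rauh et al. (2019) relate PID to key rates with Alice's variable as the target, whereas our target is the public signal.

Signals of the form (1) are the pseudo-transcripts of Prabhakaran & Prabhakaran (2016). Our converse borrows three devices:

- slowing down a protocol and stopping it at a threshold (Bennett et al., 1999);
- averaging over randomly revealed coordinates (Montanari, 2008; Raghavendra & Tan, 2012);
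- using point–line incidence as a correlation that is hard to extract (Chernov et al., 2002; Gürpınar & Romashchenko, 2020).

## 2 Preliminaries

**Notations.** Alphabets are finite and logarithms are in base $2$. Relative entropy is written $\mathrm{KL}$. For a set $A$ of indices, $X_A=(X_i)_{i\in A}$.

In a *protocol* on $n$ samples, Alice and Bob use private randomness and exchange finitely many public messages, which form the transcript $F$. The number of rounds may grow arbitrarily with $n$. They then output keys $K_A,K_B$ in a set of size $2^{n\rho+o(n)}$. The rate $\rho$ is *achievable* if
$$\Pr(K_A\ne K_B)\to0,\qquad H(K_A\mid F,Z^n)\ge n\rho-o(n).$$
The capacity $S=S(X;Y\|Z)$ is the supremum of achievable rates.

**Definition 1 (Separable Signal).** A channel from $(X^n,Y^n)$ to $F$ is *separable* if it has the form (1) with $\alpha_f,\beta_f\ge0$ for all pairs of inputs. The *separable capacity* $S_{\rm sep}$ is defined like $S$, with the transcript replaced by a separable signal. The keys are generated locally from $(X^n,F)$ and $(Y^n,F)$.

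**Background on Partial Information Decomposition.** We use the decomposition of Bertschinger et al. (2014).

**Definition 2 (Redundancy and Synergy).** Let $\Delta_p$ be the set of distributions of $(F,X,Y)$ whose $(F,X)$ and $(F,Y)$ marginals are the true ones. Then
$$\mathrm{Red}(F{:}X,Y)=I(F;X)+I(F;Y)-\min_{Q\in\Delta_p}I_Q(F;X,Y),$$
$$\mathrm{Syn}(F{:}X,Y)=I(F;X,Y)-\min_{Q\in\Delta_p}I_Q(F;X,Y).$$

Both terms are non-negative, and the minimization is a convex program. Following Hamman and Dutta, we also call synergy *masked* information.

## 3 Main Results

### 3.1 Partial Information Decomposition of Public Signals

By Definition 2, every signal satisfies
$$I(X;Y)-I(X;Y\mid F)=\mathrm{Red}(F{:}X,Y)-\mathrm{Syn}(F{:}X,Y). \tag{2}$$

**Proposition 1.** *If $F$ is separable, then $\mathrm{Syn}(F{:}X,Y)=0$ for every input distribution. Hence*
$$I(X;Y)=I(X;Y\mid F)+\mathrm{Red}(F{:}X,Y).$$

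This is the only property of the transcript that the bound of Gohari and Anantharam needs.

**Proposition 2.** *Let*
$$\Psi=\inf_J\Big\{I(X;Y\mid J)+\max_{(W,W')-(X,Y)-(J,Z)}\big[I(W;J\mid W')-I(W;Z\mid W')\big]\Big\}.$$
*Then $S\le S_{\rm sep}\le\Psi\le I(X;Y)$.*

Both propositions are proved in Appendix B.

**Canonical Examples.**

**Example 1 (Pure Redundancy).** Let $X=Y=F$ be a uniform bit. Then $\mathrm{Red}=1$ and $\mathrm{Syn}=0$. Publishing $F$ uses up the shared bit.

**Example 2 (Pure Synergy).** Let $X,Y$ be independent uniform bits and $F=X\oplus Y$. Then $\mathrm{Red}=0$ and $\mathrm{Syn}=1$. Publishing $F$ would create a shared bit, so $F$ is not separable.

**Example 3 (Neither).** Let $q=2^\kappa$ and $m=q/2$. Split $\mathbb F_q$ into two sets $\mathcal A,\mathcal B$ of $m$ slopes each. Let $U$ and $V$ be independent uniform lines of $\mathbb F_q^2$, with slopes in $\mathcal A$ and $\mathcal B$ respectively. Let $T$ be their intersection point and $D\in\mathcal A\times\mathcal B$ their pair of slopes.

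The map $(U,V)\mapsto(T,D)$ is a bijection, so $T$ and $D$ are independent and uniform. The signal $T$ is separable, because
$$\mathbf 1[T=t]=\mathbf 1[t\in U]\,\mathbf 1[t\in V].$$
The lines are independent globally, and also locally at each value of $T$. Both terms on the right of (2) vanish.

### 3.2 Fundamental Limits of Public Discussion

We attach a secret to Example 3.

**Definition 3 (Lineup Source).** Fix $k\le\kappa$ and a map $g:\mathbb F_q^2\to\{0,1\}^k$ whose fibers have equal size. Let $C$ be uniform on $\{0,1\}^k$ and independent of $(U,V)$. Form a *lineup* $(D^c)_{c\in\{0,1\}^k}$ with $D^C=D$. The other entries are independent uniform *decoys* in $\mathcal A\times\mathcal B$. The source is
$$X=(U,\,C),\qquad Y=\big(V,\;C\oplus g(T)\big),\qquad Z=\big(T,\,(D^c)_c\big).$$

The secret $C$ is independent of $Z$, and it is independent of the lines. Together they determine it, unless a decoy happens to equal $D$. Their information about $C$ is thus purely masked.

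**Theorem 1 (The Rectangle Property Does Not Determine the Capacity).** *For every $k\ge1$ and all sufficiently large $\kappa$, the lineup source satisfies*
$$S_{\rm sep}=\Psi=I(X;Y)=k,\qquad S(X;Y\|Z)\le3 .$$
*The separable rate is attained on a single sample, with no error and perfect secrecy.*

The separable scheme publishes $T$. Bob recovers $C$, and Eve learns nothing new.

The converse, proved in Appendix C, rests on three facts:

1. A sample contributes to the key only if much is revealed about its lines.
2. A conversation cannot reveal much about the lines without also narrowing down $D$ given $T$. This is the step that fails for separable signals.
3. Once $D$ is narrowed down, Eve picks it out of the lineup and learns $C$.

The main work is to make these facts survive block coding, where the other samples may serve as encryption keys or as resources for secure computation.

**Remark 1 (Quantum Operations).** Regard the source as a diagonal tripartite quantum state. Its LOCC key rate equals the classical one (Christandl et al., 2007), and $T$ is the outcome of a separable projective measurement. Theorem 1 therefore separates LOCC from separable operations for key distillation from tripartite states.

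### 3.3 An Optimization Framework for Separable Key Rates

Proposition 1 suggests that the price of publishing a variable is its redundancy. The next result shows that paying this price suffices.

**Theorem 2.** *Let $Z$ be a function of $(X,Y)$. Let $J$ be any finite variable, jointly distributed with $(X,Y)$, that determines $Z$. Then*
$$S_{\rm sep}\ge I(X;Y)-\mathrm{Red}(J{:}X,Y).$$

The signal consists of $J^n$ and a list of candidate pairs $(x_l,y_l)$. The key is the position of the true pair in the list. A separable signal must also give weight to the crossed pairs $(x_l,y_{l'})$. Their joint types with $J^n$ range over $\Delta_p$, which is how the PID program arises. The proof is in Appendix D.

## 4 Demonstration on the XOR Source

Abin & Gohari (2025, Conjecture 2) conjecture that $S(X;Y\|X\oplus Y)<I(X;Y)$ for some binary $X,Y$. The separable version of this statement is false.

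**Corollary 1.** *For all binary $X,Y$ and $Z=X\oplus Y$, we have $S_{\rm sep}=I(X;Y)$.*

The proof (Appendix D) refines $Z$ to a variable $J$ with zero redundancy. Their conjecture is therefore equivalent to a gap $S<S_{\rm sep}$ on a binary XOR source.

## 5 Discussion

The absence of masked information accounts for the standard converses in key agreement, but it does not characterize public discussion. Every upper bound that remains valid for separable signals overestimates the capacity of some source by an arbitrarily large factor.

Our sources need large alphabets, and we do not decide the conjecture of Abin and Gohari for ordinary protocols. Remark 1 also does not cover distillable entanglement, or an eavesdropper who holds a purification.

## A Background on Information Measures

We use two standard inequalities. If $Q(\mathcal E)\le\eta<1$, data processing gives
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+1}{\log(1/\eta)}. \tag{3}$$
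The negative part of $\log(P/Q)$ has $P$-mean at most $(\log e)/e<1$, so
$$\mathbb E_P\big[(\log (P/Q))_+\big]\le \mathrm{KL}(P\|Q)+1. \tag{4}$$

**Lemma 1 (Averaging).** *Let $A_t$ contain each index independently with probability $t$. For any random variables $W,N,\xi_1,\dots,\xi_n$,*
$$\int_0^1\sum_i\mathbb E_{A_t}\,I\big(W;\xi_i\mid N,\xi_{A_t\setminus i}\big)\,dt=I(W;\xi^n\mid N).$$

*Proof.* Give the indices independent uniform labels in $[0,1]$, and apply the chain rule in label order. Given that $i$ has label $t$, its predecessors are distributed as $A_t\setminus i$. ∎

## B Proofs for Section 3.1

**Proof of Proposition 1.** For $Q\in\Delta_p$, Gibbs' inequality gives
$$H_Q(F\mid X,Y)\le\mathbb E_Q\big[-\log\alpha_F(X)-\log\beta_F(Y)\big].$$
The right side depends only on the two fixed marginals, so it equals $H(F\mid X,Y)$. The true distribution therefore minimizes $I_Q(F;X,Y)$, and $\mathrm{Syn}=0$. Now apply (2). ∎

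**Proof of Proposition 2.** Transcripts are separable, so $S\le S_{\rm sep}$. A constant $J$ gives $\Psi\le I(X;Y)$.

For the middle inequality we follow Gohari and Anantharam. Adjoin i.i.d. copies of $J$ to the source. By Fano's inequality and secrecy,
$$n\rho\le I(K_A;K_B\mid F,J^n)+\big[I(K_A;J^n\mid F)-I(K_A;Z^n\mid F)\big]+o(n).$$
The first term is at most $I(X^n;Y^n\mid F,J^n)$. This is at most $nI(X;Y\mid J)$, by Proposition 1 applied to each value of $J^n$.

By the Csiszár sum identity, the bracket equals
$$\sum_i\big[I(K_A;J_i\mid W'_i)-I(K_A;Z_i\mid W'_i)\big],\qquad W_i'=(F,J^{i-1},Z_{i+1}^n).$$
Each summand is at most the maximum in the definition of $\Psi$. ∎

## C Additional Results and Proofs for Section 3.2

In the lineup source, $P_X$ and $P_Y$ are uniform. The law $P=P_{XY}$ is uniform on
$$\mathcal D=\big\{((u,c),(v,c')):\ c\oplus c'=g(u\cap v)\big\},$$
and $P=2^kP_XP_Y$ on $\mathcal D$. Hence $I(X;Y)=k$. Publishing $T$ and applying Proposition 2 give $S_{\rm sep}=\Psi=k$.

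It remains to prove $S\le3$. We will use that $(Z,C)$ determines $(X,Y)$. Constants in $O(\cdot)$ depend only on $k$.

### C.1 The correlation is hard to extract

Let $\alpha$ be a function on one party's $mq$ lines. Write $\bar\alpha(t)$ for its average over the $m$ such lines through $t$. For uniform $t$, the intercepts of these lines are uniform and pairwise independent. Thus
$$\mathbb E\bar\alpha=\mathbb E\alpha,\qquad \operatorname{Var}\bar\alpha\le\mathbb E[\alpha^2]/m. \tag{5}$$

**Lemma 2.** *Every distribution $Q$ on $\mathcal D^r$ satisfies*
$$I_Q(X^r;Y^r)\ge kr-O(1/\kappa)\,\big(\mathrm{KL}(Q\|P^{r})+r\big).$$

*Proof.* We have $I_Q(X^r;Y^r)\ge\sum_iI_Q(X_i;Y_i\mid X^{i-1},Y^{i-1})$. By the chain rule for relative entropy, it suffices to treat $r=1$.

Let $d=\mathrm{KL}(Q\|P)$. Call $x$ *heavy* if $Q_X(x)>\sqrt q\,P_X(x)$, and likewise for $y$. The heavy values of $x$ have $P_X$-mass at most $q^{-1/2}$. By (3), they have $Q_X$-mass at most $2(d+1)/\kappa$. The same holds for $y$.

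Let $\alpha_c(u)$ and $\beta_{c'}(v)$ be the densities $Q_X/P_X$ and $Q_Y/P_Y$, set to zero at heavy values. Under $Q_XQ_Y$, the part of $\mathcal D$ with no heavy value has mass
$$4^{-k}\sum_{c,c'}\mathbb E_t\Big[\bar\alpha_c(t)\,\bar\beta_{c'}(t)\,\mathbf 1[g(t)=c\oplus c']\Big].$$
Each $\bar\alpha_c$ and $\bar\beta_{c'}$ has mean at most $2^k$. By (5), each has variance $O(q^{-1/2})$. Replacing them by their means therefore changes the sum by $O(q^{-1/4})$.

After this replacement the sum is at most $2^{-k}$. This is because $g(t)$ is uniform, and $\sum_c\mathbb E\alpha_c$ and $\sum_{c'}\mathbb E\beta_{c'}$ are both at most $2^k$. Hence
$$Q_XQ_Y(\mathcal D)\le2^{-k}+O\big((d+1)/\kappa\big).$$
Since $Q(\mathcal D)=1$, we get $I_Q(X;Y)\ge-\log Q_XQ_Y(\mathcal D)\ge k-O((d+1)/\kappa)$. ∎

### C.2 A conversation exposes the slopes

**Lemma 3.** *Let $\Pi$ be the transcript of a protocol whose inputs are the independent lines $U,V$. Public randomness is allowed and is included in $\Pi$. Let $\omega=P(U,V\mid\Pi)/P(U,V)$, and let $\theta$ be a power of $4$ with $\sqrt\theta\le m$.*

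*There is a set $\mathcal S\subseteq\mathcal A\times\mathcal B$, generated from $(\Pi,T)$ and fresh randomness, such that $|\mathcal S|\le m^2/\sqrt\theta$ and*
$$\Pr(\omega>\theta^2,\ D\notin\mathcal S)\le\frac4{\sqrt\theta}+\frac{144\,\theta^3}{m}.$$

*Proof.* Fix the public randomness. At every stage, the posterior of $(U,V)$ is a product. Let $\alpha(u)$ and $\beta(v)$ be its two densities relative to the uniform laws. For each fixed line, the density is a non-negative martingale that starts at $1$.

*Slowing down.* Send each message bit by bit. Before a bit is sent, let $p$ be the public probability of its less likely value. While $0<p<1/3$, the speaker sends a noisy version of the bit that moves $p$ to $0$ or to $2p$, with equal probability. Then the speaker sends the bit itself.

This takes finitely many steps. Each step multiplies the public probability of either value by at most $3$. The speaker's density is the corresponding mixture of two fixed densities, so it also grows by a factor of at most $3$. The added signals can be generated from $\Pi$ and fresh randomness, and the final posterior is unchanged.

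*The set $\mathcal S$.* Mark a line of either party at the first step at which its density exceeds $\theta$. Order the marked lines by time, breaking ties in a fixed way, and put $r=m/\sqrt\theta$.

Consider the first $r$ marked lines through $T$, or all of them if there are fewer. Let $\mathcal S$ consist of the slope pairs that include the slope of one of these lines. Then $|\mathcal S|\le rm$.

*The bad event.* Let $\tau(t)$ be the step at which the $r$-th line through $t$ is marked. Suppose that $\omega>\theta^2$ and $D\notin\mathcal S$. Then $U$ or $V$ is marked, but neither is among the first $r$ marked lines through $T$. So $\tau(T)$ is finite, and neither line was marked before that step. At step $\tau(T)$, we therefore have $\alpha(U),\beta(V)\le3\theta$.

Let $\mu$ be the number of lines marked so far, divided by $mq$. By the maximal inequality, its final value has mean at most $2/\theta$. Hence $\mu$ ever exceeds $1/(2\sqrt\theta)$ with probability at most $4/\sqrt\theta$.

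For any partial transcript $\pi$ and any point $t$,
$$\Pr\big(T=t,\ \alpha(U)\le3\theta,\ \beta(V)\le3\theta\mid\pi\big)\le9\theta^2/q^2 .$$
Apply this at the stopping time $\tau(t)$. The rest of the bad event then has probability at most
$$\frac{9\theta^2}{q^2}\sum_t\Pr\Big(\tau(t)<\infty,\ \mu\le\tfrac1{2\sqrt\theta}\text{ at step }\tau(t)\Big).$$

For a complete transcript, let $\mathcal N$ be the marked set at the last step with $\mu\le1/(2\sqrt\theta)$. Every point counted in the sum lies on at least $r$ lines of $\mathcal N$. By (5), the number of lines of $\mathcal N$ through a uniform point has mean at most $r/2$ and variance at most $4m$. By Chebyshev's inequality, at most a fraction $16\theta/m$ of the points are counted. This gives the term $144\theta^3/m$. ∎

### C.3 Proof of Theorem 1

Fix a sequence of protocols achieving a rate $\rho$. By Proposition 2, $\rho\le k$. Let $\tilde X$ and $\tilde Y$ be $X^n$ and $Y^n$ together with the private randomness, which we may take to be finite. Messages and keys are then deterministic. Write $L_i=(U_i,V_i)$, and set
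$$s=\frac1{8k},\qquad\theta=4^{\lfloor\sqrt\kappa\rfloor}.$$

Define the set of samples on which Eve is unsure:
$$G=\{i:\ P(C_i\mid F,Z^n)\le1/2\}.$$
For $i\notin G$, the value $C_i$ is the only one with posterior above $1/2$. So $(G,F,Z^n)$ determines $(X_i,Y_i)$ for every $i\notin G$. Also $H(G)\le n$.

**Step 1: Revealing random coordinates.** Draw $a,b$ independently and uniformly from $[1-2s,1-s]$. Let $A$ and $B$ contain each index independently, with probabilities $a$ and $b$. These choices are independent of the source and the protocol. All quantities below are computed for fixed $A,B$ and then averaged over them.

Put $O_i=(U_{A\setminus i},V_{B\setminus i})$ and $Z_{(i)}=Z_{(A\cup B)\setminus i}$. For a message $M$, let $F_<$ denote the messages before it. Define
$$\Delta_i=\sum_{M\text{ from Alice}}I(M;V_i\mid F_<,O_i,U_i)+\sum_{M\text{ from Bob}}I(M;U_i\mid F_<,O_i,V_i).$$
We claim that
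$$\sum_i\Delta_i\le\frac{4nk}s,\qquad\sum_iI(G;L_i\mid F,O_i)\le\frac{2n}{s^2},\qquad\sum_iI(C^n;Z_i\mid F,Z_{(i)})\le\frac{nk}{s^2}. \tag{6}$$

*First bound.* Fix $A$. The quantity $I(\tilde X;\tilde Y\mid F_<,U_A)$ starts at no more than $nk$ and never increases. A message $M$ from Alice lowers it by $I(M;\tilde Y\mid F_<,U_A)$. Hence
$$\sum_{M\text{ from Alice}}I(M;V^n\mid F_<,U_A)\le nk.$$
Expand each term by Lemma 1 with $\xi=V$, and keep only the indices $i\in A$. Given $a$, the event $i\in A$ has probability at least $1/2$ and is independent of $A\setminus i$. The variable $b$ has density $1/s$. So Alice's part of $\sum_i\Delta_i$ is at most $2nk/s$. Bob's part is symmetric.

*Second bound.* Write
$$I(G;L_i\mid F,O_i)=I(G;U_i\mid F,O_i)+I(G;V_i\mid F,O_i,U_i).$$
Expand $I(G;U^n\mid F,V_B)\le n$ by Lemma 1 and keep the indices $i\notin B$, an event of probability at least $s$. This bounds the sum of the first terms by $n/s^2$. Similarly, expand $I(G;V^n\mid F,U_A)\le n$ and keep $i\in A$. This bounds the sum of the second terms by $2n/s\le n/s^2$.

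*Third bound.* The set $A\cup B$ contains each index independently with probability $1-(1-a)(1-b)$. For fixed $a$, this probability is uniform on an interval of length at least $s^2$. Apply Lemma 1 to $I(C^n;Z^n\mid F)\le nk$.

**Step 2: Each sample is close to a protocol on its lines.** Define a law $\tilde P_i$ of $(O_i,L_i,F)$ as follows. Draw $O_i$ and $L_i$ from their true laws, under which they are independent. Draw Alice's messages from $P(M\mid F_<,O_i,U_i)$ and Bob's from $P(M\mid F_<,O_i,V_i)$, using any rule on histories of probability zero.

This is a protocol on $(U_i,V_i)$ with public randomness $O_i$. By the chain rule, the true law of $(O_i,L_i,F)$ has relative entropy $\Delta_i$ from $\tilde P_i$.

Let $\omega_i=(mq)^2\tilde P_i(L_i\mid F,O_i)$. Let $\mathcal S_i$ be the set that Lemma 3 provides for this protocol, generated by the same rule under the true law. The bound in Lemma 3 is $2^{-\sqrt\kappa+O(1)}$, so (3) gives
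$$\Pr(\omega_i>\theta^2,\ D_i\notin\mathcal S_i)\le O\big((\Delta_i+1)/\sqrt\kappa\big). \tag{7}$$

**Step 3: Eve solves the lineup.** Eve does not know $O_i$, so she builds a set of her own. Let $E_i=(F,Z_{(i)},T_i)$ and
$$\mathcal S'_i=\{d:\ P(D_i=d\mid E_i)\ge\theta^{1/4}/m^2\}.$$
Then $|\mathcal S_i'|\le m^2\theta^{-1/4}$.

Suppose $D_i$ and $O_i$ were conditionally independent given $E_i$. The event $D_i\in\mathcal S_i\setminus\mathcal S_i'$ would then have probability at most $(m^2/\sqrt\theta)(\theta^{1/4}/m^2)=\theta^{-1/4}$.

The true law has relative entropy $I(D_i;O_i\mid E_i)$ from that one. Now $O_i$ is a function of $(Z_{(i)},C^n)$, and $(T_i,D_i)$ is a function of $(Z_i,C_i)$. Therefore
$$I(D_i;O_i\mid E_i)\le I(Z_i,C_i;C^n\mid F,Z_{(i)})\le k+I(C^n;Z_i\mid F,Z_{(i)}).$$
By (3) and (6),
$$\sum_i\Pr(D_i\in\mathcal S_i\setminus\mathcal S_i')\le O(n/\sqrt\kappa). \tag{8}$$

Let $\mathcal C_i=\{c: D_i^c\in\mathcal S_i'\}$, which is a function of $(F,Z^n)$. Given $C_i$, the decoys of sample $i$ are uniform and independent of $E_i$. Hence $\mathbb E|\mathcal C_i\setminus\{C_i\}|\le2^k\theta^{-1/4}$.

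Write $p_c=P(C_i=c\mid F,Z^n)$. If $D_i\in\mathcal S_i'$ then $C_i\in\mathcal C_i$, so
$$\Pr(D_i\in\mathcal S'_i,\ i\in G)\le\mathbb E\sum_{c\in\mathcal C_i:\,p_c\le1/2}p_c\le\mathbb E\sum_{c\in\mathcal C_i}(1-p_c)\le2^k\theta^{-1/4}. \tag{9}$$
Combining (6)–(9),
$$\sum_i\Pr(i\in G,\ \omega_i>\theta^2)\le O(n/\sqrt\kappa). \tag{10}$$

**Step 4: Little is revealed about the samples in $G$.** Set
$$\Gamma=A\cap B\cap G,\qquad R=(A\cap B)\setminus G,\qquad N=(F,G,X_R,Y_R).$$
The variable $O_i$ contains $L_j$ for every $j\in A\cap B$ other than $i$. Apply the chain rule for each value of $G$, and then condition on more. This gives
$$\mathbb E|\Gamma|\log (mq)^2-H(L_\Gamma\mid F,G,L_R)\le\sum_i\mathbb E\left[\mathbf 1_{i\in\Gamma}\left(\log\omega_i+\log\frac{P(L_i\mid F,G,O_i)}{\tilde P_i(L_i\mid F,O_i)}\right)\right].$$

For the first logarithm, $\log\omega_i\le2\log\theta+4\kappa\,\mathbf 1[\omega_i>\theta^2]$. By (4), the positive part of the second logarithm has mean at most $I(G;L_i\mid F,O_i)+\Delta_i+1$. By (6) and (10), the right side is $O(n\sqrt\kappa)$.

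Next, $N$ is a function of $(F,G,L_R,C^n)$, and $H(C^n,K_A)\le2nk+o(n)$. So
$$H(X_\Gamma,Y_\Gamma\mid N,K_A)\ge H(L_\Gamma\mid F,G,L_R)-2nk-o(n).$$
Since $P$ is uniform on a set of size $2^k(mq)^2$, it follows that
$$\mathbb E\,\mathrm{KL}\big(P_{X_\Gamma Y_\Gamma\mid N,K_A}\,\big\|\,P^{|\Gamma|}\big)\le O(n\sqrt\kappa).$$
Apply Lemma 2 to each value of $(N,K_A)$:
$$I(\tilde X;\tilde Y\mid N,K_A)\ge I(X_\Gamma;Y_\Gamma\mid N,K_A)\ge k\,\mathbb E|\Gamma|-O(n/\sqrt\kappa). \tag{11}$$

**Step 5: Little other correlation is available.** For a fixed index set $r$, let $P_r$ be the law obtained by making $X_j$ and $Y_j$ independent for $j\notin r$ and running the same protocol. By the rectangle property, $\tilde X$ and $\tilde Y$ are independent under $P_r$ given $(F,X_r,Y_r)$. On the true support,
$$P(\tilde x,\tilde y,f)=2^{k(n-|r|)}P_r(\tilde x,\tilde y,f).$$

Mutual information is the least relative entropy to a product law. Also $P(\tilde X,\tilde Y\mid N)\le P(\tilde X,\tilde Y,F)/P(N)$. Hence
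$$I(\tilde X;\tilde Y\mid N)\le\mathbb E\log\frac{P(\tilde X,\tilde Y\mid N)}{P_R(\tilde X,\tilde Y\mid F,X_R,Y_R)}\le k\,\mathbb E\big[n-|R|\big]+\mathbb E\log\frac{P_R(F,X_R,Y_R)}{P(N)}.$$
By Jensen's inequality the last term is at most $n$, because $G$ takes at most $2^n$ values. On average, at most $4sn$ indices lie outside $A\cap B$. Therefore
$$I(\tilde X;\tilde Y\mid N)\le k\,\mathbb E|\Gamma|+4skn+n. \tag{12}$$

**Step 6: The key rate.** The key $K_A$ is a function of $(\tilde X,F)$, and $K_B$ is a function of $(\tilde Y,F)$. By Fano's inequality,
$$I(\tilde X;\tilde Y\mid N)-I(\tilde X;\tilde Y\mid N,K_A)=I(K_A;\tilde Y\mid N)\ge H(K_A\mid N)-o(n).$$
Since $N$ is a function of $(G,F,Z^n)$,
$$H(K_A\mid N)\ge H(K_A\mid F,Z^n)-H(G)\ge n\rho-n-o(n).$$
Together with (11) and (12), this yields
$$\rho\le2+4sk+O(1/\sqrt\kappa)=\tfrac52+O(1/\sqrt\kappa),$$
which is at most $3$ for large $\kappa$. ∎

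## D Proofs for Sections 3.3 and 4

**Proof of Theorem 2.** Fix $0<\rho<I(X;Y)-\mathrm{Red}(J{:}X,Y)$ and $M=\lceil2^{n\rho}\rceil$. In this proof, $x,y,j$ denote sequences of length $n$ and $P$ denotes the i.i.d. law. Call a triple *typical* if it has positive probability and its joint type is within $\epsilon$ of $P_{XYJ}$ in total variation.

Let $\Lambda$ be the law of a list $f=(j,(x_1,y_1),\dots,(x_M,y_M))$, where $j\sim P$ and the pairs are i.i.d. from $P(\cdot,\cdot\mid j)$. Put $w_f(l)=(M\,P(x_l,y_l))^{-1/2}$ if $(x_l,y_l,j)$ is typical, and $w_f(l)=0$ otherwise. Define
$$\alpha_f(x)=(1-\tfrac1n)\,\Lambda(f)\sum_l w_f(l)\,\mathbf 1[x=x_l],\qquad\beta_f(y)=\sum_{l'}w_f(l')\,\mathbf 1[y=y_{l'}].$$

*These weights define a separable signal.* Fix any $(x,y)$ and expand $\sum_f\alpha_f(x)\beta_f(y)$. The terms with $l=l'$ contribute at most $1-1/n$. The terms with $l\ne l'$ contribute at most
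$$M\,2^{n(H(X,Y)+o_\epsilon(1))}\sum_jP(j)P(x\mid j)P(y\mid j).$$
The sum is over those $j$ for which $(x,j)$ and $(y,j)$ each extend to a typical triple. Here $o_\epsilon(1)\to0$ as $\epsilon\to0$.

Each summand is at most $2^{-n(H(J)+H(X|J)+H(Y|J)-o_\epsilon(1))}$. At most $2^{nH_Q(J|X,Y)}$ sequences $j$ have joint type $Q$ with $(x,y)$, and there are polynomially many types. Every type that occurs has $(J,X)$ and $(J,Y)$ marginals within $\epsilon$ of the true ones. By compactness, the exponent is at most
$$\rho+H(X,Y)-H(J)-H(X|J)-H(Y|J)+\max_{Q\in\Delta_p}H_Q(J|X,Y)+o_\epsilon(1).$$
This equals $\rho-I(X;Y)+\mathrm{Red}(J{:}X,Y)+o_\epsilon(1)$, which is negative for small $\epsilon$.

For large $n$, we thus have $\sum_f\alpha_f(x)\beta_f(y)\le1$ at every $(x,y)$. Assign the remaining probability at $(x,y)$ to an outcome that announces $(x,y)$. The resulting channel is separable.

*The keys.* On seeing a list $f$, Alice outputs $l$ with probability proportional to $w_f(l)\mathbf 1[X^n=x_l]$. Bob does likewise. Then
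$$\Pr\big(F=f,\ K_A=K_B=l,\ (X^n,Y^n)=(x_l,y_l)\big)=(1-\tfrac1n)\frac{\Lambda(f)}M\,\mathbf 1[(x_l,y_l,j)\text{ typical}].$$

Consider an ideal experiment in which $F\sim\Lambda$, the common key $K$ is uniform and independent of $F$, and $(X^n,Y^n)=(x_K,y_K)$. By the last display, the real experiment is within total variation $o(1)$ of it. In the ideal experiment, $Z^n$ is a function of $j$, so $K$ is independent of $(F,Z^n)$. By continuity of conditional entropy, $\rho$ is achievable. ∎

**Proof of Corollary 1.** Let $p_{xy}$ be the joint law and $\gamma=p_{00}p_{11}-p_{01}p_{10}$. If $\gamma=0$, then $I(X;Y)=0$ and there is nothing to prove. Complementing $Y$ if necessary, assume $\gamma>0$.

Put $\lambda=\gamma(p_{00}+p_{11})/(p_{00}p_{11})$, which lies in $(0,1]$. When $X=Y$, let $J=*$ with probability $\lambda$. In every other case let $J=(X,Y)$. Then $J$ determines $X\oplus Y$.

Consider the coupling $Q_0=P_JP_{X|J}P_{Y|J}\in\Delta_p$. Its $(X,Y)$ marginal is obtained from $p$ by subtracting $\lambda p_{00}p_{11}/(p_{00}+p_{11})=\gamma$ from each diagonal entry and adding it to each off-diagonal entry. This marginal is $P_XP_Y$. Hence
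$$Q_0(j\mid x,y)=P(j\mid x)P(j\mid y)/P(j),$$
which is a separable channel.

Under $Q_0$, both $I(X;Y)$ and $I(X;Y\mid J)$ vanish, so Proposition 1 gives zero redundancy. Redundancy is the same for all members of $\Delta_p$, so $\mathrm{Red}(J{:}X,Y)=0$ for the true law as well. Theorem 2 and Proposition 2 now give $S_{\rm sep}=I(X;Y)$. ∎
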